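\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Pobs}{P^{\mathrm{obs}}}
\newcommand{\cP}{\mathcal P}
\newcommand{\tO}{\widetilde O}
\newcommand{\tX}{\widetilde X}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Identification and Its Statistical Limits in\\ Linear Quantile Panel Models with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
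This paper determines how much a conditional quantile restriction reveals about the slope of a linear panel model with an unrestricted individual effect and unrestricted feedback. The only maintained assumption is that the disturbance has quantile zero given the effect and the observed history. Suppose the data come from a smooth design with bounded regressors and $T$ periods, and consider a false slope at distance $\delta$ from the truth. Up to powers of $\log T$, there are three regimes. If $\delta$ exceeds $T^{-3/4}$, the slope can be rejected with the classical number of individuals, $N=1/(T\delta^2)$. If $\delta$ lies between $T^{-1}$ and $T^{-3/4}$, the slope is outside the sharp identified set, but the \emph{logarithm} of the required number of individuals is of order $N$. If $\delta$ is below $T^{-1}$, no sample can reject it. Thus the sharp set has radius $1/T$, while attainable precision stays at $T^{-3/4}$ as the cross section grows from $\sqrt T$ to $e^{\sqrt T}$. We also construct a confidence set that is valid in finite samples under the quantile restriction alone. For polynomially many individuals it attains the optimal rate up to logarithms, including in the Gaussian autoregressive panel.
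\end{abstract}

\section{Introduction}

Many panel applications combine persistent heterogeneity with regressors that respond to past outcomes. For conditional means, this combination has a classical solution. Consider
\[
 Y_{it}=X_{it}'\beta+A_i+U_{it},\qquad t=1,\ldots,T,
\]
and let $H_{it}=(X_{i1},Y_{i1},\ldots,Y_{i,t-1},X_{it})$ be the history preceding $Y_{it}$. If $E[U_{it}\mid H_{it},A_i]=0$, lagged variables are valid instruments for the differenced equation. Under a rank condition, a few periods identify $\beta$, and precision grows without limit with the number $n$ of individuals \citep{AH,AB}.

The quantile counterpart of this restriction is
\begin{equation}
 0\in Q_\tau(U_{it}\mid H_{it},A_i),\qquad t=1,\ldots,T. \tag{P}
\end{equation}
It does not survive differencing. Following \citet{Koenker}, most work therefore estimates the individual effects and lets $T$ grow; \citet{Galvao} treats dynamic models in this way. \citet{KGM} obtain centered normal inference when $n^2(\log n)^3/T\to0$, and \citet{GGV} weaken this to $n(\log T)^2/T\to0$. \citet{AHW} and \citet{CW} derive a bias of order $1/T$ and correct it. These results add smooth conditional densities, and independence or weak dependence over time, to the quantile restriction.

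A second line of work asks what the restriction delivers by itself. \citet{Rosen} studies bounds in short panels. \citet{KT} condition on the effect and the whole regressor path, which they call quantile strict exogeneity (Q-SE). They show that a slope is in the sharp set exactly when the data can be coupled with a scalar that is a conditional quantile of every residual. For predetermined regressors they derive outer bounds. Their contraction rates require bounded composite residuals and expanding regressor support, and they leave sampling theory open. In other panel models, feedback is known to obstruct point identification \citep{Chamberlain,BDG}, identified sets can be computed \citep{BLM}, and rates of shrinkage in $T$ are available \citep{CFHN}. To our knowledge, neither the size of the sharp set under (P) nor the precision attainable under (P) has been determined.

We answer both questions. Throughout, a procedure must be valid for every structure that satisfies (P), and its precision is evaluated at a well-behaved design, such as one with Gaussian errors. This is the criterion of \citet{Low} and \citet{AK}. Our lower bounds therefore apply at each such design, and are not driven by a badly behaved data distribution.

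A simple count suggests the critical scale. An individual's effect can be located only to within $T^{-1/2}$, and about $\sqrt T$ residuals lie in that range. Moving the effect across them changes the sum of the centered regressors times the residual signs by about $T^{1/4}$. A slope error $\delta$ changes the same sum by about $T\delta$. The two match at $\delta=T^{-3/4}$, the order of the remainder of \citet{Bahadur}. In the large-$T$ theory these remainders average out across individuals. The coupling view of \citet{KT} suggests that they need not, because a rival structure may assign effects in a way that depends on the outcomes. The difficulty is to do so while keeping (P) at every history and leaving almost no trace in the data.

There are three main results. First, we give a confidence set that has correct coverage for all $n$ and $T$ under (P) alone. At regular designs, with $n$ polynomial in $T$, its radius is at most of order $(nT)^{-1/2}+T^{-3/4}$, with a logarithmic factor on the second term.

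Second, with bounded regressors the sharp set contains a ball of radius $c/T$ and lies in a ball of radius $C(\log T)/T$. No finite panel point identifies the slope, and the ambiguity has the order of the incidental-parameter bias.

Third, and most important, slopes between these two scales can be rejected only with exponentially large samples. With $N=1/(T\delta^2)$, the results combine as follows, where the boundaries and the exponent are accurate up to powers of $\log T$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Distance from the truth & In the sharp set & Individuals needed to reject\\
\midrule
$\delta\gg T^{-3/4}$ & no & $N$\\
$T^{-1}\ll\delta\ll T^{-3/4}$ & no & $\exp(N)$\\
$\delta\ll T^{-1}$ & yes & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
It follows that, up to logarithms, $\sqrt{nT}$ inference is possible under (P) if and only if $n^2\lesssim T$. This is the growth condition of \citet{KGM}. Later work removed it under smoothness assumptions, but it is necessary when only the quantile restriction is maintained. It also follows that the sharp set overstates what any realistic cross section can reveal by a factor of about $T^{1/4}$.

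Section~\ref{sec:model} sets out the model. Sections~\ref{sec:cs}--\ref{sec:near} establish the three results, and Section~\ref{sec:regimes} combines them. Section~\ref{sec:conclusion} concludes. The two longer proofs are in the appendices.

\section{Model and the sharp identified set}\label{sec:model}

\subsection{Observed data and the maintained restriction}

Fix $\tau\in(0,1)$. The data for one individual are $W=(X_1,Y_1,\ldots,X_T,Y_T)$, with $X_t\in\R^k$ and law $\Pobs$. For a candidate slope $b$, write $R_t(b)=Y_t-X_t'b$, or $R_t$ when $b$ is understood.

\begin{definition}[Admissible measures and the sharp set]
A finite measure $Q$ for $(W,A)$ is \emph{$b$-admissible} if, for every $t$ and every bounded Borel $g\geq0$,
\[
 \int g(H_t,A)\{\one(R_t<A)-\tau\}\,dQ\leq0\leq
 \int g(H_t,A)\{\one(R_t\leq A)-\tau\}\,dQ.
\]
Let $\cP_T(b)$ be the set of $W$-marginals of $b$-admissible probability laws. The sharp identified set is $\Theta_I^{(T)}=\{b\in\R^k:\Pobs\in\cP_T(b)\}$.
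\end{definition}

For a probability law, admissibility is (P) with slope $b$. It allows atoms, heavy tails, nonstationarity and any feedback process. Since the inequalities are linear in $Q$, countable mixtures of admissible measures are admissible.

We call $\xi_t$ a \emph{sign at $(a,b)$} if
\[
 \one\{R_t(b)<a\}-\tau\leq\xi_t\leq\one\{R_t(b)\leq a\}-\tau.
\]
Under a $b$-admissible law, a convex combination of the two endpoints, with weights depending on $(H_t,A)$, gives signs $\xi_t^*$ at $(A,b)$ such that
\begin{equation}\label{eq:mds}
 E[\xi_t^*\mid H_t,A]=0.
\end{equation}

\subsection{Regular designs}

A \emph{design} is a law $P$ for $(A,X_1,Y_1,X_2,\ldots)$ that satisfies (P) with slope $\beta$. It is specified by the law of $(X_1,A)$ and by transition laws for $Y_t$ given $(H_t,A)$ and for $X_{t+1}$ given $(H_t,Y_t,A)$. The transition laws are defined at all values of the conditioning variables.

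Split the periods into $B_1=\{1,\ldots,\lfloor T/2\rfloor\}$ and $B_2=\{\lfloor T/2\rfloor+1,\ldots,T\}$. An event has \emph{overwhelming probability} if its complement has probability $O(T^{-M})$ for every $M$.

\begin{definition}[Regular design]
A design is \emph{regular} if the following hold for some $K\geq1$ and all $t$.
\begin{enumerate}[label=(R\arabic*)]
\item $E\exp(|X_t|/K)\leq3$.
\item Given $H_t$ and $A=a$, the disturbance has a density $f_t(u\mid H_t,a)\leq K$ with $\tau$-quantile zero. It is $K$-Lipschitz in $u$ and in $a$, and $f_t(0\mid H_t,a)\geq1/K$.
\item For every unit vector $v$, $E[\min\{(v'X_{t+1}-v'X_t)^2,1\}\mid H_t,A]\geq1/K$.
\item Let $\bar f_t=f_t(0\mid H_t,A)$ and $\mu_j=\sum_{B_j}\bar f_tX_t/\sum_{B_j}\bar f_t$. Then $|\mu_1-\mu_2|\leq KT^{-1/4}$ with overwhelming probability.
\item $(X_1,A)$ has a density with respect to a product measure $\nu(dx_1)\,da$, and the transition laws of $X_{t+1}$ have densities with respect to kernels that do not depend on $a$. Let $g$ be any of these densities, or the outcome density
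\[
 p_t(y\mid H_t,a)=f_t(y-X_t'\beta-a\mid H_t,a),
\]
viewed as a function of $a$ alone. Then $g$ extends holomorphically to $|\operatorname{Im}a|<1/K$, and $|g(a+\mathrm is)|\leq e^{Ks^2}g(a)$ for real $a$ and real $|s|<1/K$.
\end{enumerate}
The design is \emph{bounded} if $|X_t|\leq K$ almost surely for all $t$.
\end{definition}

Condition (R3) requires within-individual variation, and (R4) is a weak form of stability over time. Condition (R5) says that the effect is continuously distributed and enters the likelihood smoothly. It is used only in Theorem~\ref{thm:near} and its consequences. These conditions describe the law at which precision is evaluated, and rival structures need not satisfy them. Setting $u_0=1/(2K^2)$, (R2) gives
\begin{equation}\label{eq:flow}
 f_t(u\mid H_t,a)\geq1/(2K)\qquad\text{for }|u|\leq u_0.
\end{equation}

\begin{example}[Two regular designs]\label{ex:designs}
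The bound in (R5) holds whenever $\log g$ has a bounded second derivative on the strip, because $(\log g)'$ is real on the real axis. This covers Gaussian, logistic and Student densities. The bound is also preserved by mixing.

(a) The Gaussian autoregression $Y_t=\beta Y_{t-1}+A+U_t$ is regular if $|\beta|<1$, $(Y_0,A)$ is nondegenerate Gaussian, and the $U_t$ are i.i.d.\ Gaussian, independent of $(Y_0,A)$, with $\tau$-quantile zero. Here $\mu_1-\mu_2$ is Gaussian with mean and variance $O(1/T)$.

(b) Let $A$ be Gaussian and $X_1$ bounded. Let $U_t=\sigma(X_t)\varepsilon_t$, where $\sigma$ is bounded above and away from zero and the $\varepsilon_t$ are i.i.d.\ from one of the three families, with $\tau$-quantile zero. With a fixed positive probability, $X_{t+1}$ is a fresh draw from a bounded law with nonsingular covariance. Otherwise it is a fixed bounded function of $(X_t,Y_t)$. All primitive draws are independent. This design is bounded and regular. For (R4), note that given $A$ the regressors form a Markov chain with a Doeblin constant free of $A$, so their averages concentrate exponentially \citep{GO}.
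\end{example}

\begin{remark}[Why past outcomes are in the conditioning set]
Restriction (P) implies the predeterminedness condition of \citet{KT}, which conditions on $(X_1,\ldots,X_t,A)$. The two coincide when $X_t$ contains $Y_{t-1}$. If past outcomes are omitted, the sharp set need not shrink to a point, even at a bounded regular design.

To see this, take $\tau=1/2$, i.i.d.\ Bernoulli regressors, and $U_t=s^{X_t}\varepsilon_t$ with standard normal $\varepsilon_t$. Let $A=A_1+A_2$, where $A_1$ is standard normal and $A_2$ equals $\Phi^{-1}(0.3)$ with probability $2/3$ and $\Phi^{-1}(0.9)$ otherwise. All draws are independent. The median of $A_2+\varepsilon_t$ is zero, whereas the median $m_s$ of $A_2+s\varepsilon_t$ tends to $\Phi^{-1}(0.3)\neq0$ as $s\downarrow0$. With $A_1$ as the effect, the slope $\beta+m_s$ satisfies Q-SE for every $T$.
\end{remark}

\subsection{The sample size needed to exclude a slope}

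Fix $\alpha\in(0,1/2)$ and a design with $W$-marginal $\Pobs$. For $b\neq\beta$, write
\[
 d=b-\beta,\qquad\delta=|d|,\qquad N(b)=\frac1{T\delta^2}.
\]

\begin{definition}[Required sample size]
Let $n^*(b)$ be the smallest $n$ for which some test based on $n$ i.i.d.\ individuals rejects with probability at most $\alpha$ under every law in $\cP_T(b)$ and at least $1-\alpha$ under $\Pobs$. Set $n^*(b)=\infty$ if there is no such $n$.
\end{definition}

Clearly $n^*(b)=\infty$ on the sharp set. Below, $c$ and $C$ are positive constants that may change from line to line. They, and the meaning of ``large $T$,'' may depend on the design and on $(\tau,\alpha,k)$, but not on $b$, $n$ or $T$.

We use two standard inequalities for a martingale $S_t$, $t\leq T$, that starts at zero and has increments bounded by $B$. Azuma's inequality is $\Pr(\max_t|S_t|\geq x)\leq2\exp\{-x^2/(2TB^2)\}$. If the conditional variances sum to at most $V$, the inequality of \citet{Freedman} gives $\Pr(|S_T|\geq x)\leq2\exp\{-x^2/(2V+2Bx)\}$.

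\section{A confidence set via sign inequalities}\label{sec:cs}

Residual signs give finite-sample inference in quantile models without individual effects \citep{CHJ,CD}. We combine them with the device of \citet{KT} that gives each individual the effect most favorable to the candidate slope.

Fix $b$. For individual $i$, let $\hat a_i$ be the $\lceil\tau|B_1|\rceil$-th smallest residual in $B_1$. Let $\hat\mu_i$ be the average of $X_{it}$ over those $t\in B_1$ with $|R_{it}(b)-\hat a_i|\leq T^{-1/4}$. Define $\mathcal S_i(b)$ as the set of all vectors
\[
 \sum_{t\in B_2}(X_{it}-\hat\mu_i)\xi_t,
\]
where the $\xi_t$ are signs at $(a,b)$ for a common $a\in\R$ and satisfy
\begin{equation}\label{eq:window}
 \Bigl|\sum_{t\in B_2}\xi_t\Bigr|\leq\sqrt{2T\log(4n/\alpha)}.
\end{equation}
With $V=\sum_i\sum_{t\in B_2}|X_{it}-\hat\mu_i|^2$, put
\[
 c_\alpha(b)^2=\frac{nT+V}{2}\Bigl\{\log\frac2\alpha+\frac k2\log\Bigl(1+\frac V{nT}\Bigr)\Bigr\}.
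\]
The confidence set is
\[
 \widehat\Theta=\Bigl\{b:\ \Bigl|\sum_{i=1}^nS_i\Bigr|\leq c_\alpha(b)
 \text{ for some }S_i\in\operatorname{conv}\mathcal S_i(b),\ i=1,\ldots,n\Bigr\}.
\]
Each convex hull is a polytope obtained by sorting one individual's residuals. Membership is therefore decided by a convex quadratic program.

\begin{theorem}[Finite-sample coverage and precision]\label{thm:cs}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $n\geq1$ and $T\geq2$. If individuals are independent and each satisfies \textup{(P)} with slope $b$, then $\Pr(b\in\widehat\Theta)\geq1-\alpha$.
\item Suppose individuals are i.i.d.\ from a design satisfying \textup{(R1)--(R4)}, and fix $M$. There is $C$ such that, for large $T$ and $1\leq n\leq T^M$, with probability at least $1-\alpha$,
\[
 \sup_{b\in\widehat\Theta}|b-\beta|\leq\frac C{\sqrt{nT}}+\frac{(\log T)^C}{T^{3/4}}.
\]
\end{enumerate}
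\end{theorem}

\begin{proof}[Proof of part (i)]
Take the signs $\xi_{it}^*$ in \eqref{eq:mds}. By Azuma's inequality they satisfy \eqref{eq:window} for all $i$ with probability at least $1-\alpha/2$.

Let $S=\sum_i\sum_{B_2}(X_{it}-\hat\mu_i)\xi_{it}^*$. Each weight is a function of $H_{it}$, and each sign lies in an interval of length one. Hoeffding's lemma and iterated expectations give
\[
 E\exp(\lambda'S-|\lambda|^2V/8)\leq1\qquad\text{for every }\lambda\in\R^k.
\]
Following the mixture method of \citet{PKL}, integrate over $\lambda\sim\mathcal N(0,4I_k/(nT))$ to obtain
\[
 E\Bigl[\Bigl(1+\frac V{nT}\Bigr)^{-k/2}\exp\Bigl(\frac{2|S|^2}{nT+V}\Bigr)\Bigr]\leq1.
\]
Markov's inequality yields $\Pr\{|S|>c_\alpha(b)\}\leq\alpha/2$.
\end{proof}

Part (ii) is proved in Appendix~\ref{app:cs}.

\section{The size of the sharp identified set}\label{sec:sharp}

\subsection{An inner bound from a two-point coupling}

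We first rationalize nearby slopes exactly. Each individual's effect is moved slightly up or down, with a probability that is revised as outcomes arrive. A single revision is an instance of the construction of posterior quantiles studied by \citet{YZ}. Here it must remain feasible for $T$ periods along every history.

\begin{proposition}[No point identification in a finite panel]\label{prop:inner}
Suppose the design is bounded and satisfies \textup{(R2)}. There is $c>0$ such that, for every $T\geq1$, every $b$ with $|b-\beta|\leq c/T$ belongs to $\Theta_I^{(T)}$.
\end{proposition}

\begin{proof}
Let $h=c_1/T$ for a small constant $c_1$, and suppose $K\delta\leq h/2$. Put $V_t=R_t-A=U_t-X_t'd$ and
\[
 q_t^-=\tau-P(V_t\leq-h\mid H_t,A),\qquad
 q_t^+=P(V_t\leq h\mid H_t,A)-\tau.
\]
By (R2) and \eqref{eq:flow}, both numbers lie in $[h/(4K),2Kh]$. Starting from $\pi_0=1/2$, define
\[
 \pi_t=\begin{cases}
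 1-(1-\pi_{t-1})\,\tau/(\tau-q_t^-),&V_t\leq-h,\\
 q_t^-/(q_t^-+q_t^+),&-h<V_t\leq h,\\
 \pi_{t-1}(1-\tau)/(1-\tau-q_t^+),&V_t>h.
 \end{cases}
\]
The middle value lies in $[c_2,1-c_2]$ with $c_2=1/(16K^2)$. As long as $\pi_{t-1}\in[0,1]$, the other two cases change it by at most $Ch$. For small $c_1$ we therefore have $0<\pi_t<1$ for all $t\leq T$. Moreover,
\[
 E[\pi_t\mid H_t,A]=(\tau\pi_{t-1}-q_t^-)+q_t^-+(1-\tau)\pi_{t-1}=\pi_{t-1}.
\]
Given $(W,A)$, let $A'=A+h$ with probability $\pi_T$ and $A'=A-h$ otherwise. Because $\pi_t$ is a martingale, Bayes' rule gives
\begin{align*}
 P(V_t>h\mid H_t,A,A'=A+h)&=\frac{E[\pi_t\one(V_t>h)\mid H_t,A]}{\pi_{t-1}}=1-\tau,\\
 P(V_t\leq-h\mid H_t,A,A'=A-h)&=\frac{E[(1-\pi_t)\one(V_t\leq-h)\mid H_t,A]}{1-\pi_{t-1}}=\tau.
\end{align*}
Thus $P(R_t\leq A'\mid H_t,A')=\tau$. The law of $(W,A')$ is $b$-admissible and has marginal $\Pobs$.
\end{proof}

\subsection{An outer bound from a product of signs}

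Sums of signs stop being informative at $T^{-3/4}$. To go further we use a product of signs, whose mean is determined by rare histories. The test below may depend on the design, which is permitted in the definition of $n^*(b)$.

\begin{theorem}[Exclusion through rare histories]\label{thm:outer}
Suppose the design is bounded and satisfies \textup{(R2)--(R3)}. There is $C$ such that, for large $T$ and $C(\log T)/T\leq\delta\leq T^{-1/2}$,
\[
 n^*(b)\leq\exp\{C\,N(b)(\log T)^2\}.
\]
\end{theorem}

\begin{proof}
Let $s_t$ be $X_t'd/\delta$ truncated to $[-K,K]$; the truncation is inactive under the design. Put
\[
 Z_t(a)=\frac{s_t-s_{t-1}}{f_t(0\mid H_t,a)},\qquad\kappa=\frac{C_0\log T}{T\delta},
\]
where $C_0$ is chosen in Step 4. The function $Z_t$ is bounded and Lipschitz. By enlarging the constant in the statement, we may take $\kappa$ below any fixed positive number. Let $I$ be the set of $a$ at which some signs satisfy $|\sum_{B_1}\xi_t|\leq\sqrt T$, and define the observable statistic
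\[
 \Psi(W)=\sup\Bigl\{\prod_{t\in B_2}\{1-\kappa Z_t(a)\xi_t\}:\ a\in I,\ \xi_t\text{ signs at }(a,b)\Bigr\}.
\]

\emph{Step 1: the statistic under slope $b$.}
Under a $b$-admissible law, $\Psi$ is at least
\[
 G=\one\Bigl\{\Bigl|\sum_{B_1}\xi_t^*\Bigr|\leq\sqrt T\Bigr\}\prod_{B_2}\{1-\kappa Z_t(A)\xi_t^*\}.
\]
By \eqref{eq:mds} and Chebyshev's inequality, $EG\geq7/8$ and $EG^2\leq e^{C\kappa^2T}$. With $B=8e^{C\kappa^2T}$, it follows that $E\min(\Psi,B)\geq EG-EG^2/B\geq3/4$.

\emph{Step 2: the location of $I$ under the design.}
Cover $[-1,1]$ by the $2T$ cells $J_h=[h,h+1/T]$ with $h\in\Z/T$. If $I$ contains a point $a\geq A+h$, then
\[
 \sum_{B_1}\{\one(U_t<h+\delta s_t)-\tau\}\leq\sqrt T.
\]
For $C/\sqrt T\leq h\leq1$, each term has conditional mean at least $ch$, by \eqref{eq:flow} and $\delta\leq T^{-1/2}$. Azuma's inequality and the symmetric argument for negative $h$ give
\begin{equation}\label{eq:location}
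 P\{I\cap(A+J_h)\neq\varnothing\}\leq Ce^{-cTh^2},\qquad
 P\{I\not\subseteq A+[-1,1]\}\leq Ce^{-cT}.
\end{equation}
The first bound is trivial when $|h|\leq C/\sqrt T$.

\emph{Step 3: the product on one cell.}
For $a\in A+J_h$, the $t$-th factor is at most $1+\kappa\zeta_t$, where
\[
 \zeta_t=-Z_t(A+h)\{\one(R_t\leq A+h)-\tau\}+C\one(|R_t-A-h|\leq1/T)+C/T.
\]
The variable $\zeta_t$ is bounded. By (R2), $\bar\zeta_t=E[\zeta_t\mid H_t,A]$ satisfies
\[
 \bar\zeta_t\leq-(s_t-s_{t-1})(h+\delta s_t)+C(h^2+1/T).
\]
The identity $2(s_t-s_{t-1})s_t=s_t^2-s_{t-1}^2+(s_t-s_{t-1})^2$ and telescoping give
\[
 \sum_{B_2}\bar\zeta_t\leq-\frac\delta2\sum_{B_2}(s_t-s_{t-1})^2+C(1+Th^2).
\]
Change measure by the density $\prod_{B_2}(1+\kappa\zeta_t)/(1+\kappa\bar\zeta_t)$. Its factors have conditional mean one and, for small $\kappa$, lie in $[1/2,2]$. Hence (R3) holds under the new law with $2K$ in place of $K$. Under that law, $\exp\{-\kappa\delta(s_{t+1}-s_t)^2/2\}$ has conditional mean at most $e^{-c\kappa\delta}$ given $(H_t,A)$. Using $1+x\leq e^x$ and iterating, with $t_0=\min B_2$,
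\begin{equation}\label{eq:cell}
 E\Bigl[\prod_{B_2}(1+\kappa\zeta_t)\Bigm|H_{t_0},A\Bigr]\leq C\exp(-c\kappa T\delta+C\kappa Th^2).
\end{equation}

\emph{Step 4: the test.}
The set $I$ is a function of $H_{t_0}$, and $\Psi\leq e^{C\kappa T}$ always. For small $\kappa$, summing over cells in \eqref{eq:location}--\eqref{eq:cell} gives
\[
 E_P\Psi\leq CTe^{-c\kappa T\delta}+Ce^{-cT}=CT^{1-cC_0}+Ce^{-cT}\leq\tfrac14
\]
for large $C_0$ and $T$. Reject $b$ when the sample mean of $\min(\Psi,B)$ is below $1/2$. By Chebyshev's inequality, both error probabilities are at most $\alpha$ once $n\geq CB^2$. The result follows from $\kappa^2T=C_0^2N(b)(\log T)^2$ and $N(b)\geq1$.
\end{proof}

\begin{corollary}[Contraction of the sharp set]\label{cor:sharp}
For a bounded design satisfying \textup{(R2)--(R4)} and large $T$,
\[
 \{b:|b-\beta|\leq c/T\}\subseteq\Theta_I^{(T)}\subseteq\{b:|b-\beta|\leq C(\log T)/T\}.
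\]
\end{corollary}

\begin{proof}
The first inclusion is Proposition~\ref{prop:inner}. For the second, $n^*(b)$ is finite by Theorem~\ref{thm:outer} when $C(\log T)/T\leq\delta\leq T^{-1/2}$, and by Theorem~\ref{thm:cs} with $n=T$ when $\delta>T^{-1/2}$.
\end{proof}

\section{Near observational equivalence}\label{sec:near}

Theorem~\ref{thm:outer} uses exponentially many individuals. This section shows that every valid test must do so. Let $\|\cdot\|$ be the total variation norm of a signed measure, and define
\[
 \dist_T(b)=\inf_{Q\in\cP_T(b)}\|Q-\Pobs\|.
\]

\begin{theorem}[Exponentially close rival structures]\label{thm:near}
Suppose the design satisfies \textup{(R2)} and \textup{(R5)}. For large $T$, every $b$, and every $0<\gamma\leq T^{-3/4}(\log T)^{-6}$,
\[
 \dist_T(b)\leq\exp\Bigl\{-\frac1{T\gamma^2(\log T)^{11}}\Bigr\}
 +T\,P\Bigl(\max_{t\leq T}|X_t'(b-\beta)|>\gamma\Bigr).
\]
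\end{theorem}

The proof is in Appendix~\ref{app:near}.

\paragraph{How the rival structure is built.}
We reweight the joint law of $(W,A)$ by a martingale. In each period its increment moves just enough probability across the candidate quantile to restore (P) at slope $b$. Three devices keep this reweighting out of the data.

First, as a function of the effect, each increment is a combination of high-order finite differences at a scale slightly below $T^{-1/2}$. The likelihood is smooth at that scale, so integrating out the effect nearly cancels the increment. Cancellation through matched moments is familiar from minimax theory \citep{LNS}. Here it is applied recursively, so that it also covers the interactions between periods.

Second, the weights must stay positive outside an exponentially rare event. A residual close to the effect causes a relatively large jump, and concentration inequalities are too weak to control these jumps. We store them in pairs of coordinates and always move perpendicularly to the current position, as in the balancing games of \citet{Spencer}. After $j$ jumps, the displacement is then of order $\sqrt j$ times the jump size on \emph{every} path. Only one coordinate of each pair can be served in this way. The needs of the other are passed to its neighbors by polynomial interpolation.

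Third, the cancellation leaves a small bounded error in the observed density. We repeat the construction with a target that offsets this error, and mix the resulting structures with geometric weights, as in the proof of the open mapping theorem. The bounded errors telescope to zero, and only the rare event remains.

\begin{corollary}[A floor for confidence sets]\label{cor:floor}
Suppose the design is regular and $n\leq T^M$ for a fixed $M$. Let $\widehat C$ be any confidence set that covers $b$ with probability at least $1-\alpha$ under i.i.d.\ sampling from each law in $\cP_T(b)$, for each $b$. Then, as $T\to\infty$,
\[
 \inf_{|b-\beta|\leq T^{-3/4}(\log T)^{-8}}P(b\in\widehat C)\geq1-\alpha-o(1).
\]
\end{corollary}

\begin{proof}
By (R1), $\max_t|X_t|\leq(\log T)^2$ with overwhelming probability. Theorem~\ref{thm:near} with the largest permitted $\gamma$ gives $n\dist_T(b)\to0$, uniformly over the stated $b$. Finally, $P(b\in\widehat C)\geq1-\alpha-n\dist_T(b)$.
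\end{proof}

The corollary does not require bounded regressors. In the Gaussian autoregression of Example~\ref{ex:designs}, the term $T^{-3/4}$ in Theorem~\ref{thm:cs} therefore cannot be improved beyond logarithmic factors.

\section{Sample size, $T$, and attainable precision}\label{sec:regimes}

\begin{theorem}[Three regimes]\label{thm:main}
Suppose the design is bounded and regular. There are $c,C>0$ such that the following hold for large $T$, with $\Lambda=(\log T)^C$.
\begin{enumerate}[label=(\roman*)]
\item If $\delta\geq\Lambda T^{-3/4}$, then $cN(b)\leq n^*(b)\leq\lceil CN(b)\rceil$.
\item If $C(\log T)/T\leq\delta\leq T^{-3/4}/\Lambda$, then $b\notin\Theta_I^{(T)}$ and
\[
 \exp\{N(b)/\Lambda\}\leq n^*(b)\leq\exp\{\Lambda N(b)\}.
\]
\item If $\delta\leq c/T$, then $b\in\Theta_I^{(T)}$ and $n^*(b)=\infty$.
\end{enumerate}
The lower bound in \textup{(i)} holds for all $\delta>0$, and that in \textup{(ii)} for all $0<\delta\leq T^{-3/4}/\Lambda$.
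\end{theorem}

\begin{proof}
The upper bound in (i) follows from Theorem~\ref{thm:cs} with $n=\lceil CN(b)\rceil\leq T$. The lower bound is trivial unless $\delta\leq T^{-1/2}$. In that case, rescale the conditional density of each $Y_t$ on the two sides of $X_t'b+A$, so that the lower side has probability $\tau$. Keep the other transition laws. The resulting law $Q$ is $b$-admissible. Under the design, the lower side has probability within $K^2\delta$ of $\tau$, so the chain rule bounds the Kullback--Leibler divergence $\mathrm{KL}(P\,\|\,Q)$ by $CT\delta^2$. Pinsker's inequality gives $n^*(b)\geq cN(b)$.

The upper bound in (ii) is Theorem~\ref{thm:outer}. For the lower bound, the two error requirements imply $n\dist_T(b)\geq1-2\alpha$ for any successful test. Apply Theorem~\ref{thm:near} with $\gamma=K\delta$, for which the second term vanishes. Part (iii) is Proposition~\ref{prop:inner}.
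\end{proof}

The theorem can be restated in terms of the radius $r_{n,T}=\sup\{|b-\beta|:n^*(b)>n\}$ of the set of slopes that $n$ individuals cannot exclude.

\begin{corollary}[Attainable precision for every sample size]
For a bounded regular design and large $T$, uniformly over $n\geq2$, the radius $r_{n,T}$ is within a factor $(\log T)^C$ of
\[
 \frac1{\sqrt{nT}}+\min\Bigl\{\frac1{T^{3/4}},\frac1{\sqrt{T\log n}}\Bigr\}+\frac1T.
\]
\end{corollary}

\begin{proof}
The three lower bounds of Theorem~\ref{thm:main} give the three terms. Conversely, let $\delta$ exceed the displayed sum by a large power of $\log T$. If $\delta\geq\Lambda T^{-3/4}$, part (i) gives $n^*(b)\leq n$. Otherwise the minimum equals its second argument, and Theorem~\ref{thm:outer} gives $n^*(b)\leq n$.
\end{proof}

Up to logarithmic factors, additional individuals help until $n=\sqrt T$ and then stop helping until $\log n=\sqrt T$. The sharp set is reached only when $\log n=T$.

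\begin{remark}[Relation to bias correction]
The results of \citet{GGV}, \citet{AHW} and \citet{CW} permit much larger $n$ than $\sqrt T$. There is no conflict, since the rival structures of Theorem~\ref{thm:near} need not satisfy their smoothness and sampling conditions. The theorem shows that, at a regular design, all precision beyond $T^{-3/4}$ comes from such additional conditions. A sample of polynomial size cannot confirm them, because a structure that satisfies (P) with a different slope generates almost the same data.
\end{remark}

\begin{remark}[Other conditioning sets]
The lower bounds hold under any restriction implied by (P), including the predeterminedness condition of \citet{KT}. If the transition laws of the regressors do not involve past outcomes, the entire regressor path can be added to $H_t$ in their proofs. The lower bounds then also hold under Q-SE. The upper bounds use \eqref{eq:mds} and are specific to (P).
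\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under a sequential quantile restriction, identification and inference operate at different scales. The sharp set contracts at the rate $1/T$, but it does so through histories too rare to be sampled. With polynomially many individuals, the limit is $T^{-3/4}$, and a confidence set based on residual signs attains it. Both rates are established up to powers of $\log T$, which we have not tried to determine. The exponential lower bound relies on a smoothly distributed effect, and designs with discrete heterogeneity remain open.

\appendix
\section{Proof of the near-equivalence theorem}\label{app:near}

Fix $b$ and $\gamma$, and set
\[
 m=\lceil2\log T\rceil,\qquad\rho=T^{-1/2},\qquad\ell=\frac\rho{4m+2}.
\]
Take $T$ large enough that $\rho,\gamma\leq u_0/4$. Write $\xi_t(a)=\one(R_t\leq a)-\tau$ and $p_t(a)=p_t(Y_t\mid H_t,a)$. Expectations are under the design, and conditioning on $A=a$ is defined by its transition laws. In Steps 1--5, $\epsilon(W)$ is a fixed Borel function with $|\epsilon|\leq\gamma$. No constant depends on $\epsilon$.

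\medskip\noindent\emph{Step 1: stencils.}
We work separately on each lattice $a_j=a_0+j\ell$, $j\in\Z$, with $a_0\in[0,\ell)$. A \emph{stencil at $j$} is a function $G:\Z\to\R$, supported on $|l-j|\leq2m+1$, such that $\sum_lG(l)q(l)=0$ for every polynomial $q$ of degree less than $2m$. Its support corresponds to points within $\rho/2$ of $a_j$. If $g$ is holomorphic near the closed disc of radius $\rho$ about $a_j$, Cauchy's estimates for the Taylor coefficients give
\begin{equation}\label{eq:cauchy}
 \Bigl|\sum_lG(l)g(a_l)\Bigr|\leq2\cdot4^{-m}\sum_l|G(l)|\int_0^1|g(a_j+\rho e^{2\pi\mathrm is})|\,ds.
\end{equation}
The central difference
\[
 D_j(j+2r)=(-1)^r\binom{2m}{m+r}\Big/\binom{2m}m,\qquad|r|\leq m,
\]
extended by zero, is a stencil at $j$. It satisfies $|D_j|\leq1$, $D_j(j)=1$ and $D_j(j\pm1)=0$.

Group the sites into pairs $\{2r,2r+1\}$, and write $j'$ for the partner of $j$. Given a state $u\in\R^{\Z}$, call the site with the smaller $|u_j|$ in each pair \emph{active} and the other \emph{passive}. Ties go to the even site. We attach a stencil $G_j$ to every site.

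For active $j$, put
\[
 \omega_j=-u_j/u_{j'}\quad(\text{with }0/0=0),\qquad G_j=D_j+\omega_jD_{j'}.
\]
Then $|\omega_j|\leq1$, $|G_j|\leq1$ and $G_j(j)=1$. The vector $(1,\omega_j)$ is perpendicular to $(u_j,u_{j'})$.

For passive $j$, let $j+z_r$, $|r|\leq m$, be the active site of the pair that lies $r$ places from the pair of $j$. Put
\[
 G_j(j)=1,\qquad G_j(j+z_r)=-\prod_{s\neq r}\frac{z_s}{z_s-z_r},
\]
and $G_j=0$ elsewhere. This is a stencil by Lagrange's interpolation formula. Since $|z_s|\leq2|s|+1$ and $|z_s-z_r|\geq2|s-r|-1$,
\[
 |G_j(j+z_r)|\leq\frac{\{(2m+1)!!\}^2}{(2m+2r-1)!!\,(2m-2r-1)!!}\leq(2m+1)^2.
\]
Here $(-1)!!=1$, and the last step uses the fact that the denominator is smallest at $r=0$.

\medskip\noindent\emph{Step 2: the martingale.}
Define a narrow and a wide function, each with integral zero:
\[
 \varphi=\frac1\ell\bigl(\one_{(-\ell,0]}-\one_{(0,\ell)}\bigr),\qquad
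 \chi=\frac4{u_0}\bigl(\one_{[-u_0/2,-u_0/4]}-\one_{[u_0/4,u_0/2]}\bigr).
\]
For $z\in\ell\Z$ with $|z|\leq\rho/2$,
\begin{equation}\label{eq:bumps}
 \int_{-\infty}^z\varphi=\one(z=0),\qquad\int_{-\infty}^z\chi=1.
\end{equation}
Start from $M_0=0$ and $u=0$. Suppose $M_{t-1}(\cdot)$ and the current state have been defined as functions of $H_t$. Let $\overline M_{t-1}$ be $M_{t-1}$ truncated to $[-1/4,1/4]$. The probability to be moved at site $j$ is
\[
 \eta_j=-\one(|X_t'd|\leq\gamma)\,
 E\bigl[\{1+\epsilon(W)+\overline M_{t-1}(a_j)\}\xi_t(a_j)\bigm|H_t,A=a_j\bigr].
\]
Since $|E[\xi_t(a_j)\mid H_t,A=a_j]|\leq K|X_t'd|$, we have $|\eta_j|\leq3K\gamma$. Using the stencils of the current state, set
\[
 (\tilde\eta_j,\varphi_j)=
 \begin{cases}
 (\eta_j,\ \chi),&j\text{ passive},\\
 \bigl(\eta_j-\sum_{i\text{ passive}}\eta_iG_i(j),\ \varphi\bigr),&j\text{ active}.
 \end{cases}
\]
Then $|\tilde\eta_j|\leq Cm^3\gamma$. Define $M_t=M_{t-1}+\Delta_t$, where
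\begin{equation}\label{eq:increment}
 \Delta_t(a_l)=\frac1{p_t(a_l)}\sum_j\tilde\eta_j\,G_j(l)\,\varphi_j(R_t-a_j),
\end{equation}
with $0/0=0$. For each active $j$, update the state by
\begin{equation}\label{eq:state}
 (u_j,u_{j'})\ \longleftarrow\ (u_j,u_{j'})+\vartheta_{tj}(1,\omega_j),\qquad
 \vartheta_{tj}=\frac{\tilde\eta_j\varphi(R_t-a_j)}{p_t(a_j)}.
\end{equation}
All sums are finite, and all operations are Borel in $a_0$. Hence $M_t(a)$ is a Borel function of $(H_t,Y_t,a)$ for $a\in\R$.

If a term of \eqref{eq:increment} with index $j$ is nonzero, then $|R_t-a_j|\leq u_0/2$ and $|X_t'd|\leq\gamma$. By \eqref{eq:flow},
\begin{equation}\label{eq:plow}
 p_t(a)\geq1/(2K)\qquad\text{for real }a\text{ with }|a-a_j|\leq\rho.
\end{equation}
At most two sites have $\varphi(R_t-a_j)\neq0$. Consequently, for large $T$,
\begin{equation}\label{eq:jump}
 |\vartheta_{tj}|\leq\bar\vartheta:=Cm^4\gamma\sqrt T,\qquad|\Delta_t|\leq C\bar\vartheta\leq\tfrac14.
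\end{equation}
Now integrate $p_t(a_l)\Delta_t(a_l)$ over $Y_t$. The integral over the real line is zero. By \eqref{eq:bumps}, the integral over $\{R_t\leq a_l\}$ is
\[
 \sum_{j\text{ passive}}\eta_jG_j(l)+\one(l\text{ active})\,\tilde\eta_l=\eta_l.
\]
Therefore
\begin{equation}\label{eq:moments}
 E[\Delta_t(a_l)\mid H_t,A=a_l]=0,\qquad
 E[\Delta_t(a_l)\xi_t(a_l)\mid H_t,A=a_l]=\eta_l.
\end{equation}

\medskip\noindent\emph{Step 3: the martingale nearly integrates out.}
By (R5), the density $p(w,a)$ of $(W,A)$ is a product of $2T$ factors. Let $p_{-t}(w,a)$ be this product with the factor $p_t(a)$ omitted. Fix $w$ and a site $j$ with $\tilde\eta_j\varphi_j(R_t-a_j)\neq0$. For $|z|=\rho$, (R5) and \eqref{eq:plow} give
\[
 |p_{-t}(w,a_j+z)|\leq e^{2KT\rho^2}p_{-t}(w,a_j+\operatorname{Re}z)\leq Cp(w,a_j+\operatorname{Re}z).
\]
For either type of site, $|\tilde\eta_j|\sup|\varphi_j|\sum_l|G_j(l)|\leq Cm^5\gamma\sqrt T$. Applying \eqref{eq:cauchy} to each stencil in \eqref{eq:increment} yields
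\[
 \Bigl|\sum_lp(w,a_l)\Delta_t(a_l)\Bigr|
 \leq Cm^5\gamma\sqrt T\,4^{-m}\sum_j\int_0^1p(w,a_j+\rho\cos2\pi s)\,ds.
\]
Integrate over $a_0\in[0,\ell)$. The sum on the right becomes $\int p(w,a)\,da$. Summing over $t$ and using $4^{-m}\leq T^{-2}$, we obtain, for large $T$ and almost surely,
\begin{equation}\label{eq:invisible}
 \bigl|E[M_T(A)\mid W]\bigr|\leq Cm^5T^{-1/2}\gamma\leq\gamma/2.
\end{equation}

\medskip\noindent\emph{Step 4: the martingale stays small.}
Split $M_t(a_l)$ into the contributions of the passive and the active sites in \eqref{eq:increment}. Given $A=a_l$, the passive part is a martingale with increments at most $Cm^3\gamma$. By Azuma's inequality, it ever exceeds $1/8$ in absolute value with probability at most $2\exp\{-c/(m^6T\gamma^2)\}$.

The active part is
\[
 \sum_{s\leq t}\ \sum_{j\text{ active at }s}\vartheta_{sj}\,G_j(l)\,\frac{p_s(a_j)}{p_s(a_l)},
\]
where $G_j$ is the stencil used in period $s$. Let $\mathsf n_l=\#\{s\leq T:|R_s-a_l|\leq\rho\}$. There are at most $2\mathsf n_l$ nonzero terms. In each of them the density ratio is $1+O(\rho)$, by (R2) and \eqref{eq:plow}. If the ratios are replaced by one, \eqref{eq:state} shows that the sum equals $\sum_ju_jD_j(l)$, with $u$ the state after period $t$.

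Each of the $2m+1$ pairs that enter this last sum has been moved at most $\mathsf n_l$ times. Each move was perpendicular to the position of the pair and had squared length at most $2\bar\vartheta^2$. By Pythagoras' theorem, $u_j^2+u_{j'}^2\leq2\bar\vartheta^2\mathsf n_l$. Since $\rho\sqrt{\mathsf n_l}\leq1$, the active part is bounded, on every path and for every $t$, by
\[
 Cm\bar\vartheta\sqrt{\mathsf n_l}+C\rho\bar\vartheta\,\mathsf n_l\leq Cm^5\gamma\sqrt{T\mathsf n_l}.
\]
It is therefore at most $1/8$ unless $\mathsf n_l>\bar{\mathsf n}:=c/(m^{10}T\gamma^2)$.

Given $A=a_l$ and the past, each period adds to $\mathsf n_l$ with probability at most $2K\rho$. Hence $E[e^{\mathsf n_l}\mid A=a_l]\leq e^{C\sqrt T}$. The restriction on $\gamma$ gives $\bar{\mathsf n}\geq c\sqrt T(\log T)^2$. For large $T$, Markov's inequality then gives $P(\mathsf n_l>\bar{\mathsf n}\mid A=a_l)\leq e^{-\bar{\mathsf n}/2}$. Altogether,
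\begin{equation}\label{eq:rare}
 P\Bigl(\max_t|M_t(A)|>\tfrac14\Bigr)\leq3\exp\Bigl(-\frac c{m^{10}T\gamma^2}\Bigr).
\end{equation}

\medskip\noindent\emph{Step 5: an admissible measure.}
Let $\sigma$ be the first $t\leq T$ at which $|M_{t-1}(A)|>1/4$ or $|X_t'd|>\gamma$. Set $\sigma=T+1$ if there is none, and write $H_{T+1}=W$. The event $\{\sigma\leq t\}$ is determined by $(H_t,A)$. By \eqref{eq:jump}, the weight
\[
 L=1+\epsilon(W)+M_{\sigma-1}(A)
\]
lies in $[1/4,2]$. On $\{t<\sigma\}$, the truncation in $\eta_j$ is inactive at $a_j=A$, and the indicator equals one. Later increments have conditional mean zero. Thus \eqref{eq:moments} gives, on this event,
\[
 E[L\xi_t(A)\mid H_t,A]=E[\{1+\epsilon+M_{t-1}(A)+\Delta_t(A)\}\xi_t(A)\mid H_t,A]=0.
\]
Define a finite measure $Q_\epsilon$ as follows. The stopped history $(A,H_\sigma)$ has the distribution that it has under $L\,dP$. From period $\sigma$ on, the process follows the transition laws of the design with $\beta$ replaced by $b$. The preceding display gives the quantile restriction before $\sigma$, and the continuation gives it afterwards. So $Q_\epsilon$ is $b$-admissible.

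On $\{\sigma=T+1\}$, $Q_\epsilon$ agrees with the signed measure $\{1+\epsilon+M_T(A)\}\,dP$. Since $L\leq2$ and $|M_T|\leq T/4$, the two differ in norm by at most $(4+T/4)P(\sigma\leq T)$. Put $\epsilon'=-2E[M_T(A)\mid W]$. By \eqref{eq:invisible} it has a version with $|\epsilon'|\leq\gamma$. By \eqref{eq:rare}, the $W$-marginal $Q_\epsilon^W$ satisfies
\begin{equation}\label{eq:onestep}
 \bigl\|Q_\epsilon^W-(1+\epsilon-\epsilon'/2)\Pobs\bigr\|\leq r,
\end{equation}
where, for large $T$, we may take
\[
 r=\frac T2\Bigl\{3\exp\Bigl(-\frac c{m^{10}T\gamma^2}\Bigr)+P\bigl(\max_t|X_t'd|>\gamma\bigr)\Bigr\}.
\]

\medskip\noindent\emph{Step 6: removing the bounded error.}
Let $\epsilon_0=0$ and $\epsilon_{j+1}=\epsilon_j'$. The mixture $Q=\sum_{j\geq0}2^{-j-1}Q_{\epsilon_j}$ is $b$-admissible. By telescoping,
\[
 \sum_{j\geq0}2^{-j-1}(1+\epsilon_j-\epsilon_{j+1}/2)=1.
\]
Hence \eqref{eq:onestep} gives $\|Q^W-\Pobs\|\leq r$. In particular, the mass of $Q$ is within $r$ of one, and normalizing it gives $\dist_T(b)\leq2r$. Finally, $1/(m^{10}T\gamma^2)\geq\sqrt T$ for large $T$. The factor $3T$ and the constant $c$ are therefore absorbed when $m^{10}$ is replaced by $(\log T)^{11}$. This proves Theorem~\ref{thm:near}.\qed

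\section{Precision of the confidence set}\label{app:cs}

We prove Theorem~\ref{thm:cs}(ii). Write $\tO(x)$ for a quantity bounded by $x(\log T)^C$, uniformly in the indicated parameters, with overwhelming probability. Because $n\leq T^M$, such bounds hold for all individuals at once. We omit the index $i$ until Step 4.

Let $\tX_t=(1,X_t')'$ and $\theta=(h,d')'$. Write $\xi_t(\theta)$ for any sign at $(A+h,\beta+d)$. Apart from ties, it equals $\one(U_t\leq\tX_t'\theta)-\tau$. Let $\xi_t^0=\one(U_t\leq0)-\tau$ and $J_j=\sum_{B_j}\bar f_t\tX_t\tX_t'$.

\medskip\noindent\emph{Step 1: a uniform expansion.}
For $j=1,2$, uniformly over $|\theta|\leq1$ and all choices of signs,
\begin{equation}\label{eq:expansion}
 \sum_{B_j}\tX_t\xi_t(\theta)=\sum_{B_j}\tX_t\xi_t^0+J_j\theta
 +\tO\bigl(1+\sqrt{T|\theta|}+T|\theta|^2\bigr).
\end{equation}
To prove this, insert in every term the predictable indicator of $|X_t|\leq(\log T)^2$. By (R1), all these indicators equal one with overwhelming probability. Let $F_t$ be the distribution function of $U_t$ given $(H_t,A)$. For fixed $\theta$, the sum of
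\[
 \tX_t\{\one(U_t\leq\tX_t'\theta)-\one(U_t\leq0)-F_t(\tX_t'\theta)+\tau\}
\]
is a martingale. Its increments are at most $(\log T)^C$, and its conditional variances sum to at most $T|\theta|(\log T)^C$. Freedman's inequality bounds it by $\tO(1+\sqrt{T|\theta|})$, simultaneously on the grid $T^{-2}\Z^{k+1}\cap\{|\theta|\leq2\}$.

The same inequality shows that, at every grid point, only $\tO(1)$ periods have $|U_t-\tX_t'\theta|\leq1/T$. Rounding $\theta$ to the grid moves $\tX_t'\theta$ by less than $1/T$. This accounts for ties and for points off the grid. Since $|F_t(u)-\tau-\bar f_tu|\leq Ku^2$, \eqref{eq:expansion} follows. Azuma's inequality also gives $\sum_{B_j}\tX_t\xi_t^0=\tO(\sqrt T)$.

Next, (R3), Azuma's inequality and a $1/T$-net of the sphere show that the sum of $(v'X_{t+1}-v'X_t)^2$ over consecutive periods of $B_j$ is at least $cT$ for all unit $v$, with overwhelming probability. On this event,
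\begin{equation}\label{eq:variation}
 \sum_{B_j}\bar f_t(v'X_t-x)^2\geq cT\qquad\text{for all }|v|=1,\ x\in\R.
\end{equation}
Together with $|X_t|\leq(\log T)^2$, this gives $\theta'J_j\theta\geq cT|\theta|^2/(\log T)^4$.

\medskip\noindent\emph{Step 2: distant slopes.}
Let $\delta>T^{-1/4}$ and $v=d/\delta$. Take $S\in\mathcal S(b)$, generated by signs $\xi_t(\theta)$, and put $\theta_0=T^{-1/4}\theta/|\theta|$. Signs are monotone in the threshold, so $(\tX_t'\theta)\xi_t(\theta)\geq(\tX_t'\theta)\xi_t(\theta_0)$. Applying \eqref{eq:expansion} at $\theta_0$ gives
\[
 \theta'\sum_{B_2}\tX_t\xi_t(\theta)\geq|\theta|\bigl\{cT^{3/4}(\log T)^{-4}-\tO(\sqrt T)\bigr\}.
\]
Now $d'S=\theta'\sum_{B_2}\tX_t\xi_t(\theta)-(h+\hat\mu'd)\sum_{B_2}\xi_t(\theta)$. The last term is $\tO(|\theta|\sqrt T)$ by \eqref{eq:window}. Since $|\theta|\geq\delta$, with overwhelming probability,
\begin{equation}\label{eq:far}
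 v'S\geq T^{2/3}\qquad\text{for all such $b$ and all }S\in\mathcal S(b).
\end{equation}

\medskip\noindent\emph{Step 3: nearby slopes.}
Let $0<\delta\leq T^{-1/4}$. By the first coordinate of \eqref{eq:expansion} and monotonicity in $h$, any $h$ at which some signs sum to $\tO(\sqrt T)$ over a block satisfies $h=\tO(T^{-1/2}+\delta)$. This applies to $\hat h=\hat a-A$ and to every $h$ permitted by \eqref{eq:window}. Subtracting the expansions at $(\hat h\pm T^{-1/4},d)$ gives
\[
 \sum_{B_1}\tX_t\one(|R_t-\hat a|\leq T^{-1/4})=2T^{-1/4}\sum_{B_1}\bar f_t\tX_t+\tO(\sqrt T).
\]
Taking the ratio of coordinates yields $\hat\mu=\mu_1+\tO(T^{-1/4})$.

Define
\[
 S^0=\sum_{B_2}(X_t-\mu_1)\xi_t^0,\qquad
 \Gamma=\sum_{B_2}\bar f_t(X_t-\mu_1)(X_t-\mu_1)'.
\]
By \eqref{eq:window}, replacing $\hat\mu$ with $\mu_1$ changes any $S\in\mathcal S(b)$ by $\tO(T^{1/4})$. We have $|\theta|=\tO(T^{-1/2}+\delta)$ and $\sqrt{T|\theta|}\leq T^{1/4}+T^{3/4}|\theta|$. Hence \eqref{eq:expansion} gives
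\[
 S=S^0+\Gamma d+(h+\mu_1'd)(\mu_2-\mu_1)\sum_{B_2}\bar f_t+\tO(T^{1/4}+T^{3/4}\delta).
\]
By (R4), the third term has the order of the remainder. By \eqref{eq:variation}, $v'\Gamma v\geq cT$. Therefore, uniformly over these $b$ and $S$,
\begin{equation}\label{eq:near}
 v'S\geq v'S^0+cT\delta-\tO(T^{1/4}).
\end{equation}

\medskip\noindent\emph{Step 4: aggregation.}
The bounds \eqref{eq:far} and \eqref{eq:near} are linear in $S$, so they extend to the convex hulls. For all $b$ we have $V=\tO(nT)$, and hence $c_\alpha(b)=\tO(\sqrt{nT})<nT^{2/3}$. Thus all distant slopes are rejected with overwhelming probability.

The sum $\sum_iS_i^0$ is a martingale that does not depend on $b$. Let $V^0=\sum_i\sum_{B_2}|X_{it}-\mu_{1,i}|^2$. By (R1)--(R2), $E|\sum_iS_i^0|^2\leq EV^0\leq CnT$. For nearby slopes, Step 3 gives $V\leq2V^0+nT$. Markov's inequality then shows that, with probability at least $1-\alpha/2$, both $|\sum_iS_i^0|$ and every such $c_\alpha(b)$ are at most $C\sqrt{nT}$. By \eqref{eq:near}, a retained slope must satisfy
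\[
 cnT\delta\leq C\sqrt{nT}+nT^{1/4}(\log T)^C.
\]
The remaining exceptional events have total probability below $\alpha/2$ for large $T$. Dividing by $cnT$ completes the proof.\qed

\end{document}
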